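# LIPSCHITZIAN COVERINGS PRESERVE REFLEXIVITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\Phi$ map an arbitrary subset of a Banach space $X$ into a Banach space $Y$, and suppose that around some point $\Phi$ is Lipschitz continuous and has the covering (metric regularity) property. We prove that $Y$ is reflexive whenever $X$ is. In particular, Lipschitz quotients of reflexive spaces are reflexive. We also prove that if both $X$ and $X^*$ are Asplund spaces, then so are $Y$ and $Y^*$. The latter assumption is exact: it fails if and only if every separable Banach space is covered in this way by a subset of $X$, and if and only if $X$ contains a bi-Lipschitz copy of one explicit metric tree. The proofs combine weak-star limits of trajectories with the fuzzy calculus of Fréchet subgradients. The same method gives a nonlinear Mazur lemma for subgradients, which characterizes reflexive spaces.

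## 1. INTRODUCTION

A smooth mapping between Banach spaces $X$ and $Y$ is metrically regular around a point exactly when its derivative there is onto. In that case $Y$ is a linear quotient of $X$, and it inherits reflexivity and many other properties. For nonsmooth mappings, Mordukhovich and Shao [19, 20] showed that Asplund spaces support a full calculus of normals and coderivatives, together with dual criteria for metric regularity, or equivalently for the *covering property*. These criteria produce no linear operator. It is therefore natural to ask which pairs of spaces admit a metrically regular Lipschitz mapping at all.

Globally defined mappings of this kind are called *Lipschitz quotient* mappings. Bates, Johnson, Lindenstrauss, Preiss, and Schechtman [2] proved that they preserve superreflexivity and the Asplund property; see also [4, Section 3.8]. On the other hand, every separable space containing $\ell_1$ has all separable Banach spaces as Lipschitz quotients [15], so a linear surjection need not exist.

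Reflexivity lies between the two properties treated in [2]. It is known to be preserved by bi-Lipschitz mappings, which can be linearized by Gâteaux differentiation [14]. For quotient mappings there are results when the domain has Rolewicz's property $(\beta)$, a uniform asymptotic condition stronger than reflexivity [10, 11, 17]. To the best of our knowledge, the case of a general reflexive domain has remained open.

This paper settles that case under weaker assumptions. The mapping may be defined on an *arbitrary subset* of $X$, and it needs to be Lipschitz continuous and covering only *around one point*. For such mappings we prove that $Y$ is reflexive if $X$ is reflexive (Theorem 5.2), and that $Y$ and $Y^*$ are Asplund if $X$ and $X^*$ are Asplund (Theorem 5.4). Conversely, if $X$ or $X^*$ is not Asplund, then subsets of $X$ cover all separable Banach spaces. This gives a purely metric characterization of Asplund spaces with Asplund duals and, among separable spaces, of those with separable biduals (Theorem 6.3).

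Our approach does not differentiate the mapping. Lifting straight lines from $Y$ produces a family of control systems in $X$ with no continuity or compactness. If $X^*$ is Asplund, we find a point and a time interval on which these systems have, in a weak-star sense, an almost constant velocity. If $X$ is Asplund, a variational argument converts this weak-star information into a *norm* estimate. In [20] the passage from weak-star to norm convergence is secured by normal compactness assumptions. Here it comes from the freedom to concatenate short motions.

Section 2 collects preliminaries. Sections 3 and 4 carry out the two steps just described, and Section 5 derives the preservation theorems. Section 6 contains the converse. In Section 7 we obtain a theorem of the alternative for infinite equi-Lipschitzian families on reflexive spaces and the nonlinear Mazur lemma.

All spaces are real. We write $B_r(x)$ for a closed ball and $B_X$ for the closed unit ball, and $\operatorname{dist}(A,A')$ is the infimum of the distances between points of two sets. We regard $X$ as a subspace of $X^{**}$ and use $\langle p,\xi\rangle$ for the pairing of $p\in X^*$ with $\xi\in X^{**}$.

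## 2. BASIC DEFINITIONS AND PRELIMINARIES

**2.1. Definition.** Let $X$ and $Y$ be Banach spaces and let $\bar x\in\Omega\subset X$. A mapping $\Phi:\Omega\to Y$ is a *Lipschitzian covering around* $\bar x$ if there are $a,l,\rho>0$ such that $\Phi$ is $l$-Lipschitz on $\Omega\cap B_\rho(\bar x)$ and

$$B_{ar}(\Phi(x))\subset\Phi(\Omega\cap B_r(x))\quad\text{whenever } x\in\Omega,\ r\ge0,\ \|x-\bar x\|+r<\rho. \tag{2.1}$$

The covering is *global* if this holds with $\rho=\infty$.

Condition (2.1) is the covering property used in [20, proof of Theorem 3.2]. We do not assume that $\Omega$ is closed.

We need the following standard facts; see [9, 21]. Each of these conditions is equivalent to $Z$ being Asplund:

- every separable subspace of $Z$ has a separable dual;
- every nonempty bounded subset of $Z^*$ has weak-star slices of arbitrarily small diameter;
- every equivalent norm on $Z$ is Fréchet differentiable at some point.

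Reflexive spaces and quotients of Asplund spaces are Asplund. The dual ball of an Asplund space is weak-star sequentially compact.

**2.2. Proposition.** *The spaces $X$ and $X^*$ are both Asplund if and only if every separable closed subspace of $X$ has a separable bidual.*

*Proof.* Let $X$ and $X^*$ be Asplund and let $X_0\subset X$ be separable. Then $X_0^*$ is a separable quotient of $X^*$, hence a separable Asplund space, and so $X_0^{**}$ is separable.

Conversely, separability of $X_0^{**}$ implies that of $X_0^*$, so $X$ is Asplund. A separable subspace $Z\subset X^*$ is normed by some separable $X_0\subset X$ and thus embeds isometrically in $X_0^*$. Hence $Z^*$ is a quotient of $X_0^{**}$ and is separable. $\square$

For a function $\varphi$ finite at $x$, the *Fréchet subdifferential* $\hat\partial\varphi(x)$ consists of all $x^*\in X^*$ such that

$$\liminf_{u\to x}\frac{\varphi(u)-\varphi(x)-\langle x^*,u-x\rangle}{\|u-x\|}\ge0.$$

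We use the following case of Fabian's fuzzy sum rule [13]; see [20, Proposition 2.7].

**2.3. Proposition.** *Let $X$ be Asplund, let $\varphi_1$ be lower semicontinuous (l.s.c.) around $\bar x$, and let $\varphi_2$ be convex and Lipschitz continuous. If $\varphi_1+\varphi_2$ has a finite local minimum at $\bar x$, then for each $\gamma>0$ there are $x_m\in B_\gamma(\bar x)$ and $x_m^*\in\hat\partial\varphi_m(x_m)$, $m=1,2$, with $\|x_1^*+x_2^*\|\le\gamma$.*

We also use Ekeland's principle [12] in the following form. Let $\varphi$ be l.s.c. and bounded below on a closed subset of a Banach space, let $\varphi(x)<\infty$, and let $\gamma>0$. Then some point $u$ of this set satisfies $\varphi(u)+\gamma\|u-x\|\le\varphi(x)$ and minimizes $\varphi+\gamma\|\cdot-u\|$ over the set.

## 3. LIMITING TRAJECTORIES AND GUIDES

Let $S$ be a nonempty subset of a Banach space $X$, and let $d:S\to(0,\infty)$ be 1-Lipschitz. A pair $(x,s)$ is *admissible* if $x\in S$ and $0\le s<d(x)$. The function $d$ serves only to localize the considerations. Note that if $(x,t)$ is admissible, $s\le t$, and $z\in S\cap B_s(x)$, then $(z,t-s)$ is admissible.

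**3.1. Definition.** Let $I$ be a directed set. A *directed system* in $X$ is a family of nonempty sets

$$R_i(x,s)\subset S\cap B_s(x),\qquad i\in I,\quad (x,s)\text{ admissible},$$

such that $R_j(x,s)\subset R_i(x,s)$ for $j\ge i$ and

$$R_i(z,t-s)\subset R_i(x,t)\quad\text{whenever } z\in R_i(x,s),\ s\le t<d(x). \tag{3.1}$$

One may think of $R_i(x,s)$ as the set reachable from $x$ in time $s$, under constraints that tighten as $i$ increases. No regularity in $x$ is required.

**3.2. Definition.** A *guide* of a directed system is a pair $(v,c)$, where $v\in X^{**}$ and $c$ is a finite nonnegative function on the admissible pairs, such that

$$\inf_{z\in R_i(x,s)}\big\{\langle p,z-x-sv\rangle+c(z,t-s)\big\}\le c(x,t) \tag{3.2}$$

for all admissible $(x,t)$ and all $s\in(0,t]$, $i\in I$, and $p\in B_{X^*}$.

Thus $c(x,t)$ is a budget for deviating from the velocity $v$ during time $t$, when each step is tested by a single functional announced beforehand. We shall construct guides with small budgets from weak-star limits of motions.

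Let $\mathcal L$ be the set of all 1-Lipschitz curves $\xi:[0,\infty)\to X^{**}$, with the topology of pointwise weak-star convergence. It is a regular Hausdorff space. By the Alaoglu and Tychonoff theorems, the sets $\{\xi\in\mathcal L\mid \|\xi(0)-x\|\le s\}$ are compact. In particular, so is

$$\mathcal L(x):=\{\xi\in\mathcal L\mid \xi(0)=x\}.$$

The shifts $\theta_s\xi:=\xi(s+\cdot)$ are continuous on $\mathcal L$.

**3.3. Lemma.** *For any directed system in a Banach space there are nonempty sets $K(x)\subset\mathcal L(x)$, $x\in S$, such that*

$$\theta_s\xi\in\operatorname{cl}\bigcup_{z\in R_i(x,s)}K(z)\quad\text{for all }\xi\in K(x),\ 0<s<d(x),\ i\in I. \tag{3.3}$$

*Proof.* Given $0<s<d(x)$ and a family $A=(A_z)_{z\in S}$ of nonempty sets $A_z\subset\mathcal L(z)$, put

$$\Gamma_{x,s}(A):=\Big\{\xi\in\mathcal L(x)\ \Big|\ \theta_s\xi\in\bigcap_{i\in I}\operatorname{cl}\bigcup_{z\in R_i(x,s)}A_z\Big\}.$$

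This set is compact and depends monotonically on $A$. It is also nonempty. Indeed, the closures in its definition form a downward directed family of nonempty compact sets, so they contain a common curve $\eta$, and $\|\eta(0)-x\|\le s$. The curve that goes affinely from $x$ to $\eta(0)$ on $[0,s]$ and then follows $\eta$ belongs to $\Gamma_{x,s}(A)$.

For $r>0$ define a family $A^r$ by $A^r_z:=\Gamma_{z,r}(A)$ if $r<d(z)$, and $A^r_z:=\mathcal L(z)$ otherwise. Then

$$\Gamma_{x,s}(A^{t-s})\subset\Gamma_{x,t}(A)\quad\text{for }0<s<t<d(x). \tag{3.4}$$

To see this, fix $i$. By (3.1), for each $z\in R_i(x,s)$ the shift $\theta_{t-s}$ maps $A_z^{t-s}$ into $\operatorname{cl}\bigcup_{w\in R_i(x,t)}A_w$. By continuity it maps the closure of the union of these sets $A_z^{t-s}$ into the same set. This gives (3.4).

We now iterate the operations $\Gamma_{x,s}$ transfinitely. For an ordinal $\alpha$, let $\mathcal K_\alpha(x)$ consist of $\mathcal L(x)$ and all the sets $\Gamma_{x,s}(A)$ such that

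$$0<s<d(x)\quad\text{and}\quad A_z\in\bigcup_{\beta<\alpha}\mathcal K_\beta(z)\ \text{ for every }z\in S.$$

Put $\mathcal K(x):=\bigcup_\alpha\mathcal K_\alpha(x)$. Its members are nonempty compact subsets of $\mathcal L(x)$. Since every set of ordinals is bounded, $\Gamma_{x,s}(A)\in\mathcal K(x)$ whenever $A_z\in\mathcal K(z)$ for all $z$.

We claim that for $E\in\mathcal K_\alpha(x)$ and $E'\in\mathcal K_\beta(x)$, the intersection $E\cap E'$ contains a member of $\mathcal K(x)$. We prove this for all $x$ at once, by induction on $(\alpha,\beta)$ in the lexicographic order. The claim is clear if either set is $\mathcal L(x)$. Otherwise write $E=\Gamma_{x,s}(A)$ and $E'=\Gamma_{x,t}(D)$, where the sets $A_z$ and $D_z$ come from levels below $\alpha$ and $\beta$, respectively.

Suppose that $s<t$. Since $D_z^{t-s}\in\mathcal K_\beta(z)$, the induction hypothesis gives $C_z\in\mathcal K(z)$ with $C_z\subset A_z\cap D_z^{t-s}$. Then $\Gamma_{x,s}(C)\subset E\cap E'$ by (3.4). If $s=t$, we use $D_z$ in place of $D_z^{t-s}$. If $s>t$, we apply the induction hypothesis to $A_z^{s-t}\in\mathcal K_\alpha(z)$ and $D_z$, and take $\Gamma_{x,t}(C)$. This proves the claim.

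By the claim and compactness, $K(x):=\bigcap\mathcal K(x)$ is nonempty. Suppose that (3.3) fails for some $\xi\in K(x)$, $s$, and $i$. Then $\theta_s\xi$ has a closed neighborhood $W$ that misses $K(z)$ for every $z\in R_i(x,s)$. For each such $z$, the claim and compactness give $A_z\in\mathcal K(z)$ disjoint from $W$. Let $A_z:=\mathcal L(z)$ for the remaining $z$. Then $\xi\notin\Gamma_{x,s}(A)$, although this set belongs to $\mathcal K(x)$. This contradicts $\xi\in K(x)$. $\square$

**3.4. Theorem.** *Let $X^*$ be Asplund. For any directed system in $X$ and any $\varepsilon>0$ there are a guide $(v,c)$ with $\|v\|\le1$ and an admissible pair $(x,t)$, with $t$ positive and rational, such that*

$$c(x,t)<\varepsilon t. \tag{3.5}$$

*Proof.* Take the sets $K(x)$ from Lemma 3.3 and consider the set of mean velocities

$$V:=\Big\{\frac{\xi(t)-x}{t}\ \Big|\ x\in S,\ \xi\in K(x),\ 0<t<d(x)\Big\}\subset B_{X^{**}}.$$

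Since $X^*$ is Asplund, $V$ has a weak-star slice of diameter at most $\varepsilon/2$. After rescaling the functional $q\in X^*$ that defines it, we may write this slice as

$$\{u\in V\mid\langle q,u\rangle>\mu-2\},\qquad \mu:=\sup_{u\in V}\langle q,u\rangle.$$

Fix $v$ in the slice. Then

$$\|u-v\|\le\varepsilon/2+\mu-\langle q,u\rangle\quad\text{for all }u\in V, \tag{3.6}$$

because outside the slice the right-hand side exceeds $2$. For admissible $(x,t)$ define

$$c(x,t):=\inf_{\xi\in K(x)}\big\{(\mu+\varepsilon/2)t-\langle q,\xi(t)-x\rangle\big\}.$$

By the definition of $\mu$ we have $c\ge0$. For the same reason there are $x\in S$, $\xi\in K(x)$, and $t\in(0,d(x))$ with $\langle q,\xi(t)-x\rangle>(\mu-\varepsilon/2)t$. Since $\xi$ is continuous, $t$ may be taken rational. This gives (3.5).

It remains to check (3.2). Let $(x,t)$, $s$, $i$, and $p$ be as in Definition 3.2. Take any $\xi\in K(x)$ and put $u:=(\xi(s)-x)/s\in V$. By (3.3) there are nets $z_\nu\in R_i(x,s)$ and $\xi_\nu\in K(z_\nu)$ with $\xi_\nu\to\theta_s\xi$. In particular,

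$$z_\nu=\xi_\nu(0)\xrightarrow{w^*}x+su,\qquad \xi_\nu(t-s)\xrightarrow{w^*}\xi(t).$$

Estimate $c(z_\nu,t-s)$ from above by means of $\xi_\nu$ and pass to the limit. We find that the left-hand side of (3.2) is at most

$$s\|u-v\|+(\mu+\varepsilon/2)(t-s)-\langle q,\xi(t)-x-su\rangle.$$

By (3.6) this does not exceed $(\mu+\varepsilon/2)t-\langle q,\xi(t)-x\rangle$. Taking the infimum over $\xi\in K(x)$ gives (3.2). $\square$

**3.5. Remark.** Inequality (3.2) is modeled on the stability conditions of Krasovskii and Subbotin [16] for differential games. Using a small slice to force almost affine behavior is a familiar device in differentiability theory; cf. [18]. Lemma 3.3 makes this device applicable here, because it provides limiting curves that can be restarted from actual points of $S$ after a step of any length.

## 4. COMPARISON PRINCIPLE

A guide controls only one functional at each step. In Asplund spaces this is enough to control the norm.

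**4.1. Theorem.** *Let $X$ be Asplund. For $m=1,2$, let $R^m$ be a directed system in $X$, with its own $S$, $d$, and $I$. Let $(v_m,c_m)$ be a guide of $R^m$, and let $(x_m,t)$ be admissible for $R^m$. Then for any indices $i_1$ and $i_2$ one has*

$$\operatorname{dist}\big(R^1_{i_1}(x_1,t),R^2_{i_2}(x_2,t)\big)\le\|x_1-x_2\|+t\|v_1-v_2\|+c_1(x_1,t)+c_2(x_2,t). \tag{4.1}$$

*Proof.* We omit the fixed indices, denote the left-hand side of (4.1) by $D$, and put $\nu:=\|v_1-v_2\|$. The space $X\times\mathbf R$ with the norm $\|w\|+|\tau|$ is Asplund.

Call $(z_1,z_2,\tau)$ a *state* if $0\le\tau\le t$ and $z_m\in R^m(x_m,t-\tau)$ for $m=1,2$. Its *position* is $(z_1-z_2,\tau)$ and its *cost* is $c_1(z_1,\tau)+c_2(z_2,\tau)$. Assign to each point of $X\times\mathbf R$ the infimum of the costs of the states having that position, with $\inf\emptyset=\infty$. Let $F\ge0$ be the l.s.c. envelope of this function.

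For any state, (3.1) shows that $R^m(x_m,t)$ meets $B_\tau(z_m)$ for $m=1,2$. Hence

$$\tau\ge0\quad\text{and}\quad\|w\|+2\tau\ge D\qquad\text{whenever }F(w,\tau)<\infty. \tag{4.2}$$

Suppose that (4.1) fails. Then for some $\lambda>\nu$ the nonnegative l.s.c. function

$$G(w,\tau):=F(w,\tau)+\|w\|+\lambda\tau$$

satisfies $G(x_1-x_2,t)<D$. Fix $\gamma>0$ with $10\gamma<\lambda-\nu$. Ekeland's principle gives a point $P_0=(w_0,\tau_0)$ with $G(P_0)<D$ that minimizes $G+\gamma\|\cdot-P_0\|$. By (4.2) we have $\tau_0>0$.

Apply Proposition 2.3, with tolerance $\min\{\gamma,\tau_0/2\}$, to $F$ and the convex function $\|w\|+\lambda\tau+\gamma\|(w,\tau)-P_0\|$. We obtain a point $(w,\tau)$ with $\tau>0$ and a pair $(p,\pi)\in X^*\times\mathbf R$ such that

$$-(p,\pi)\in\hat\partial F(w,\tau),\qquad\|p\|\le1+2\gamma,\qquad\pi\ge\lambda-2\gamma.$$

Choose $p_0\in B_{X^*}$ with $\|p-p_0\|\le2\gamma$. Then choose $s\in(0,\tau)$ so small that

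$$F(w',\tau')\ge F(w,\tau)-\langle p,w'-w\rangle-\pi(\tau'-\tau)-4\gamma s \tag{4.3}$$

whenever $\|w'-w\|+|\tau'-\tau|\le4s$.

By the definition of $F$, there are states $(z_{1k},z_{2k},\tau_k)$ whose positions $(w_k,\tau_k)$ tend to $(w,\tau)$ and whose costs tend to $F(w,\tau)$. We may assume that $\tau_k>s$. Use (3.2) at $(z_{1k},\tau_k)$ with the functional $p_0$, and at $(z_{2k},\tau_k)$ with $-p_0$. Select points $z'_{mk}\in R^m(z_{mk},s)$ that attain the two infima up to $1/k$.

By (3.1), the triple $(z'_{1k},z'_{2k},\tau_k-s)$ is a state. Put $w_k':=z'_{1k}-z'_{2k}$, so that $\|w_k'-w_k\|\le2s$. Adding the two inequalities gives

$$F(w_k',\tau_k-s)\le F(w,\tau)-\langle p_0,w_k'-w_k\rangle+\nu s+o(1)\quad\text{as }k\to\infty.$$

For large $k$, estimate (4.3) applies to $(w_k',\tau_k-s)$ and gives

$$F(w_k',\tau_k-s)\ge F(w,\tau)-\langle p,w_k'-w_k\rangle+\pi s-4\gamma s+o(1).$$

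Since $|\langle p-p_0,w_k'-w_k\rangle|\le4\gamma s$, it follows that $\pi\le\nu+8\gamma$. Thus $\lambda\le\nu+10\gamma$, contrary to the choice of $\gamma$. $\square$

In a reflexive space the velocity of a guide belongs to $X$, so the system can be compared with a straight motion.

**4.2. Corollary.** *Let $X$ be reflexive. For any directed system in $X$ and any $\varepsilon>0$ there are an admissible pair $(x,t)$ with $t>0$ and a point $z\in B_t(x)$ such that*

$$\operatorname{dist}(z,R_i(x,t))<\varepsilon t\quad\text{for all }i\in I.$$

*Proof.* Both $X$ and $X^*$ are Asplund. Take $(v,c)$ and $(x,t)$ from Theorem 3.4, so that $v\in B_X$. The sets $\{u+sv\}$, for $u\in X$ and $0\le s<t+1$, form a directed system with a single index, and $(v,0)$ is a guide for it. Apply Theorem 4.1 to the two systems with $x_1=x_2=x$, and put $z:=x+tv$. $\square$

**4.3. Remarks.** (a) The point $x$ cannot be prescribed. Let $S$ be the union of the rays $[0,\infty)e_m$ generated by the unit vectors of $\ell_2$, and let $d\equiv1$. Put $R_n(0,s):=\{se_m\mid m\ge n\}$, and $R_n(re_m,s):=\{(r+s)e_m\}$ for $r>0$. Then $\lim_n\operatorname{dist}(z,R_n(0,t))\ge t$ for every $z$.

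(b) The proof of Theorem 4.1 follows the pattern of doubling the variables for viscosity solutions [7] and of subgradient criteria for weak decrease along trajectories [6, Chapter 4]. As in [20], the fuzzy sum rule removes the need for a smooth norm.

## 5. PRESERVATION THEOREMS

We begin with a statement in which covering is required only along a given set of directions.

**5.1. Theorem.** *Let $X$ be reflexive, let $S\subset X$ and $d$ be as in Section 3, and let $\Phi$ be a Lipschitz mapping from $S$ into a Banach space $Y$. Suppose that a convex set $C\subset Y$ satisfies*

$$\Phi(x)+sC\subset\Phi(S\cap B_s(x))\quad\text{for all admissible }(x,s). \tag{5.1}$$

*Then $C$ is relatively weakly compact.*

*Proof.* Let $l$ be a Lipschitz constant of $\Phi$. By (5.1) we have $C\subset lB_Y$. So it suffices to show that every point $y^{**}$ of the weak-star closure of $C$ in $Y^{**}$ belongs to $Y$.

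Direct the convex weak-star neighborhoods $N$ of $y^{**}$ by reverse inclusion, and put

$$R_N(x,s):=\{z\in S\cap B_s(x)\mid\Phi(z)-\Phi(x)\in s(C\cap N)\}.$$

These sets are nonempty by (5.1), and they satisfy (3.1) because $C\cap N$ is convex. Thus they form a directed system.

Given $\varepsilon>0$, take $x$, $t$, and $z$ from Corollary 4.2. For each $N$ choose $z_N\in R_N(x,t)$ with $\|z_N-z\|<\varepsilon t$. The vectors

$$y_N:=\frac{\Phi(z_N)-\Phi(x)}{t}\in C\cap N$$

converge weak-star to $y^{**}$, and $\|y_N-y_{N'}\|\le2l\varepsilon$ for all $N$ and $N'$. By weak-star lower semicontinuity of the norm, $\|y_N-y^{**}\|\le2l\varepsilon$. Since $\varepsilon$ is arbitrary and $Y$ is closed in $Y^{**}$, we conclude that $y^{**}\in Y$. $\square$

**5.2. Theorem.** *Let $\Omega$ be any subset of a reflexive space $X$, let $Y$ be a Banach space, and let $\Phi:\Omega\to Y$ be a Lipschitzian covering around some $\bar x\in\Omega$. Then $Y$ is reflexive. In particular, every Banach space that is a Lipschitz quotient of a reflexive space is reflexive.*

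*Proof.* Apply Theorem 5.1 with $S:=\{x\in\Omega\mid\|x-\bar x\|<\rho\}$, $d(x):=\rho-\|x-\bar x\|$, and $C:=aB_Y$. $\square$

**5.3. Corollary.** *Let $X$ and $Y$ be any Banach spaces, let $\emptyset\ne\Omega\subset X$, and let $\Phi:\Omega\to Y$ be Lipschitz continuous. Suppose that $W\subset X$ is weakly compact, $C\subset Y$ is convex, and*

$$\Phi(x)+sC\subset\Phi(\Omega\cap(x+sW))\quad\text{for all }x\in\Omega,\ 0<s<1.$$

*Then $C$ is relatively weakly compact.*

*Proof.* We may assume that $0\in\Omega$. By the factorization theorem of [8], there are a reflexive space $Z$ and a bounded linear operator $J:Z\to X$ with $W\subset J(B_Z)$. Apply Theorem 5.1 to $\Phi\circ J$ on $S:=J^{-1}(\Omega)$, with $d\equiv1$. $\square$

The next theorem uses the comparison principle for two nontrivial systems.

**5.4. Theorem.** *Let $X$ and $X^*$ be Asplund, let $\Omega$ be any subset of $X$, and let $Y$ be a Banach space. If $\Phi:\Omega\to Y$ is a Lipschitzian covering around some $\bar x\in\Omega$, then $Y$ and $Y^*$ are Asplund.*

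*Proof.* By Proposition 2.2, it suffices to show that $Y_0^{**}$ is separable for each separable closed subspace $Y_0\subset Y$. Fix such a subspace and a countable dense set $Q\subset Y_0$. Let $a,l,\rho$ be as in Definition 2.1, and put $d(x):=\rho-\|x-\bar x\|$.

Starting from $\bar x$ and applying (2.1) repeatedly, we construct a *countable* set $S\subset\{x\in\Omega\mid d(x)>0\}$ with the following property. For $x\in S$ and $h\in Q$ with $\|h\|<a\,d(x)$, there is $z\in S$ such that

$$\|z-x\|\le\|h\|/a,\qquad\Phi(z)=\Phi(x)+h. \tag{5.2}$$

Let $X_0$ be the closed linear span of $S$. By Proposition 2.2, the space $X_0^{**}$ is separable, and both $X_0$ and $X_0^*$ are Asplund.

Suppose that $Y_0^{**}$ is not separable. Then its unit ball contains an uncountable set $E$ whose points are at mutual distances greater than $1/2$. For $y^{**}\in E$ and a convex weak-star open neighborhood $N$ of $y^{**}$ in $Y_0^{**}$, put

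$$C_N:=\{y\in N\cap Y_0\mid\|y\|<1\},\qquad R_N(x,s):=\{z\in S\cap B_s(x)\mid\Phi(z)-\Phi(x)\in asC_N\}.$$

The set $C_N$ is convex and open in $Y_0$, and it is nonempty by Goldstine's theorem. For $s>0$ the set $asC_N$ therefore meets $Q$, and (5.2) shows that $R_N(x,s)\ne\emptyset$ for admissible $(x,s)$. Thus each $y^{**}\in E$ determines a directed system in $X_0$.

Apply Theorem 3.4 to each of these systems with $\varepsilon:=a/(6l)$. There are only countably many pairs $(x,t)$ with $x\in S$ and $t$ rational, so uncountably many points of $E$ yield the same pair. Since $X_0^{**}$ is separable, two distinct points $y_1^{**},y_2^{**}$ among them have guides satisfying

$$\|v_1-v_2\|<\varepsilon,\qquad c_1(x,t)<\varepsilon t,\qquad c_2(x,t)<\varepsilon t.$$

Some functional in $B_{Y_0^*}$ separates $y_1^{**}$ and $y_2^{**}$ by more than $1/2$. Hence these points have neighborhoods $N_1$ and $N_2$ with $\operatorname{dist}(C_{N_1},C_{N_2})\ge1/2$. Theorem 4.1 provides $z_m\in R_{N_m}(x,t)$ with $\|z_1-z_2\|<3\varepsilon t$. Therefore

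$$at/2\le\|\Phi(z_1)-\Phi(z_2)\|<3l\varepsilon t=at/2,$$

a contradiction. $\square$

**5.5. Remarks.** (a) The counting step above follows the proof of [2, Theorem 3.18], which shows that Lipschitz quotients of Asplund spaces are Asplund. There it is applied to Fréchet derivatives of the scalarizations $\langle y^*,\Phi\rangle$. Guides play the corresponding role for elements of $Y^{**}$.

(b) The theorem of [2] just cited does not extend to subsets, since every separable metric space has a bi-Lipschitz copy in $c_0$ [1].

(c) The inverse of a bi-Lipschitz embedding is a global Lipschitzian covering. Hence Theorem 5.2 contains the classical fact that a Banach space with a bi-Lipschitz copy in a reflexive space is reflexive; see [14].

(d) The Lipschitz estimates cannot be replaced by arbitrary moduli of uniform continuity, because reflexivity is not invariant under uniform homeomorphisms [22].

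## 6. A METRIC CHARACTERIZATION

We now show that the assumption on $X$ in Theorem 5.4 is necessary.

Choose a sequence $(\pi(n),r_n,k_n)$, $n\ge2$, with $\pi(n)<n$, that runs through all triples consisting of a positive integer, a positive rational, and a positive integer. Repetitions are allowed, and we put $k_1:=1$. Let $u_n$ be the unit vectors of $\ell_1$, and define

$$p_1:=0,\qquad p_n:=p_{\pi(n)}+r_nu_{\pi(n)},\qquad L_n:=p_n+[0,\infty)u_n,\qquad T:=\operatorname{cl}\bigcup_{n\ge1}L_n.$$

Thus $T\subset\ell_1$ is a metric tree obtained by attaching new rays at a dense set of points. Write $m\preceq n$ if $m$ is one of the numbers $n,\pi(n),\pi(\pi(n)),\dots,1$.

The next observation is due in essence to Johnson, Lindenstrauss, Preiss, and Schechtman [15].

**6.1. Proposition.** *For every separable Banach space $Y$ there is a global Lipschitzian covering $T\to Y$.*

*Proof.* Let $(y_k)$ be dense in $B_Y$, and define an operator $A:\ell_1\to Y$ of norm at most one by $Au_n:=y_{k_n}$. Take $p\in T$ and $y\in Y$ with $r:=\|y-Ap\|>0$. For each $k$, the points $p_n$ with $k_n=k$ are dense in $T$. Hence some $n$ satisfies

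$$\|p_n-p\|\le r/5,\qquad\|ry_{k_n}-(y-Ap)\|\le r/5.$$

For $p':=p_n+ru_n\in T$ we get $\|p'-p\|\le6r/5$ and $\|y-Ap'\|\le2r/5$. Iterating and using the completeness of $T$, we find a point of $T\cap A^{-1}(y)$ within distance $2r$ of $p$. $\square$

We use the following consequence of Stegall's construction [23, Theorem 1]. Let $Z$ be a separable Banach space with nonseparable dual, and let $\varepsilon>0$. Then there are bounded families $(z_\sigma)\subset Z$ and $(z_\omega^*)\subset Z^*$, indexed by the finite and the infinite binary words respectively, such that

$$\big|z_\omega^*(z_\sigma)-[\sigma\sqsubset\omega]\big|\le\varepsilon. \tag{6.1}$$

Here $\sigma\sqsubset\omega$ means that $\sigma$ is an initial segment of $\omega$. The bracket equals $1$ if the enclosed statement is true and $0$ otherwise.

**6.2. Proposition.** *A separable Banach space $X$ with nonseparable bidual contains a bi-Lipschitz copy of $T$.*

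*Proof.* We first construct bounded sequences $(e_m)\subset X$ and $(x_k^*)\subset X^*$ that satisfy one of the two conditions

$$\big|\langle x_k^*,e_m\rangle-[m\preceq k]\big|\le\tfrac1{10}\quad\text{for all }k,m, \tag{6.2}$$

$$\big|\langle x_k^*,e_m\rangle-[k\preceq m]\big|\le\tfrac1{10}\quad\text{for all }k,m. \tag{6.3}$$

Given distinct positive integers $j_n$, $n\ge2$, let $\sigma_1$ be the empty word and put

$$\sigma_n:=\sigma_{\pi(n)}0^{j_n}1\quad(n\ge2),\qquad\omega_n:=\sigma_n000\ldots\quad(n\ge1).$$

Reading these words block by block, we see that $\sigma_m\sqsubset\omega_n$ if and only if $m\preceq n$. Let $\varepsilon:=1/30$.

If $X^*$ is nonseparable, use (6.1) for $Z=X$ and take $j_n:=n$. Then $e_m:=z_{\sigma_m}$ and $x_k^*:=z^*_{\omega_k}$ satisfy (6.2).

If $X^*$ is separable, use (6.1) for $Z=X^*$. We choose $x_1^*,e_1,x_2^*,e_2,\dots$ in this order, starting from $x_1^*:=z_{\sigma_1}$. Once $x_1^*,\dots,x_n^*$ and $\sigma_n$ are known, Goldstine's theorem gives $e_n\in X$ with $\|e_n\|\le\|z^*_{\omega_n}\|$ and

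$$|\langle x_k^*,e_n\rangle-z^*_{\omega_n}(x_k^*)|\le\varepsilon\quad\text{for }k\le n.$$

To define $x_n^*$ for $n\ge2$, note that the values of the bounded family $(z_\sigma)$ at $e_1,\dots,e_{n-1}$ form a bounded subset of $\mathbf R^{n-1}$. Hence there are distinct integers $j_n$ and $j_n'$, larger than all those selected before, such that

$$x_n^*:=z_{\sigma_{\pi(n)}0^{j_n}1}-z_{\sigma_{\pi(n)}0^{j'_n}1}$$

has absolute value at most $\varepsilon$ at each of $e_1,\dots,e_{n-1}$.

The word $\sigma_{\pi(n)}0^{j'_n}1$ is not an initial segment of any $\omega_m$, since $j_n'$ differs from all the $j_k$. So for $k\le m$ the expression in (6.3) is at most $3\varepsilon$. For $k>m$ we have $k\not\preceq m$, and the expression is at most $\varepsilon$. Thus (6.3) holds.

Now define a bounded operator $J:\ell_1\to X$ by $Jh:=\sum h_me_m$. Let $h=p-p'$ with $p\in L_n$ and $p'\in L_{n'}$. Let $b$ be the largest integer with $b\preceq n$ and $b\preceq n'$. Then $h$ is supported on $\{b\}\cup P\cup P'$, where

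$$P:=\{m\mid b\prec m\preceq n\},\qquad P':=\{m\mid b\prec m\preceq n'\}.$$

Elements of $P$ are incomparable with those of $P'$. Moreover, $h\ge0$ on $P$ and $h\le0$ on $P'$. If $H$ and $H'$ denote the sums of the coordinates of $h$ over $P$ and $P'$, then

$$\|h\|_1=|h_b|+|H|+|H'|.$$

The sums $\sum_{m\preceq k}h_m$ for $k=b,n,n'$ equal $h_b$, $h_b+H$, and $h_b+H'$. The sums $\sum_{m\succeq k}h_m$ equal $h_b+H+H'$ for $k=b$, and they equal $H$ and $H'$ at the least elements of $P$ and $P'$ when these sets are nonempty. In each of the two families, therefore, some sum has absolute value at least $\|h\|_1/5$. By (6.2) or (6.3),

$$\sup_k|\langle x_k^*,Jh\rangle|\ge\|h\|_1/10.$$

Since $(x_k^*)$ is bounded, $J$ is bi-Lipschitz on $\bigcup L_n$, and hence on $T$. $\square$

**6.3. Theorem.** *For any Banach space $X$ the following are equivalent:*

(a) *$X$ and $X^*$ are Asplund.*

(b) *No mapping from a subset of $X$ into $\ell_1$ is a Lipschitzian covering around a point.*

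(c) *Some separable Banach space is not the image of any closed subset of $X$ under a global Lipschitzian covering.*

(d) *$X$ contains no bi-Lipschitz copy of $T$.*

*For separable $X$, these conditions are equivalent to the separability of $X^{**}$.*

*Proof.* Theorem 5.4 gives (a)$\Rightarrow$(b), since $\ell_1$ is not Asplund. The implication (b)$\Rightarrow$(c) is immediate. A bi-Lipschitz copy of $T$ is complete and hence closed, so (c)$\Rightarrow$(d) follows from Proposition 6.1. If (a) fails, Proposition 2.2 gives a separable subspace of $X$ with nonseparable bidual, and (d) fails by Proposition 6.2. The last assertion follows from Proposition 2.2. $\square$

**6.4. Remark.** The embedding in Proposition 6.2 adapts those of Bourgain [5] and of Baudier, Kalton, and Lancien [3]. Bourgain characterized superreflexivity by means of finite binary trees. In [3] it is shown that a reflexive space contains the countably branching tree with unit edges exactly when its Szlenk index, or that of its dual, exceeds the first infinite ordinal. In particular, that tree does embed in some reflexive spaces. The tree $T$ branches at arbitrarily small scales, and by Theorem 6.3 it embeds in none.

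## 7. APPLICATIONS TO FRÉCHET SUBGRADIENTS

In a reflexive space, a family of continuous linear functionals whose convex hull stays away from zero has a common direction of descent. Corollary 4.2 yields a nonsmooth counterpart for families of any cardinality.

**7.1. Theorem.** *Let $U$ be an open ball in a reflexive space $X$, and let $\{\varphi_j\}_{j\in J}$ be a nonempty family of real functions on $U$ with a common Lipschitz constant $l$. Suppose that for some $a>0$ one has*

$$\|x^*\|\ge a\quad\text{whenever }x^*\in\hat\partial\varphi(x),\ x\in U,\ \varphi\in\operatorname{co}\{\varphi_j\mid j\in J\}. \tag{7.1}$$

*Then for each $b\in(0,a)$ there are distinct points $x,z\in U$ such that*

$$\varphi_j(z)\le\varphi_j(x)-b\|z-x\|\quad\text{for all }j\in J.$$

*Proof.* Fix $b<a_1<a_2<a$. Let $S:=U$ and $d(x):=\rho-\|x-\bar x\|$, where $\bar x$ and $\rho$ are the center and radius of $U$. For nonempty finite sets $F\subset J$, directed by inclusion, put

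$$R_F(x,s):=\{z\in B_s(x)\mid\varphi_j(z)\le\varphi_j(x)-a_1s\ \text{ for all }j\in F\}.$$

These sets form a directed system provided that they are nonempty.

Suppose that $R_F(x,s)=\emptyset$ for some admissible pair, so that $s>0$. Choose $\kappa>0$ with $\kappa\log|F|<(a_2-a_1)s$, and consider

$$\psi(u):=\kappa\log\sum_{j\in F}\exp\frac{\varphi_j(u)-\varphi_j(x)}{\kappa}.$$

Then $\psi(x)=\kappa\log|F|$ and $\psi>-a_1s$ on $B_s(x)$. Ekeland's principle on this ball gives a minimizer $u$ of $\psi+a_2\|\cdot-u\|$ with

$$a_2\|u-x\|\le\psi(x)-\psi(u)<a_2s.$$

Thus $u$ is an interior point of the ball. By Proposition 2.3 there are $u'\in U$ and $x^*\in\hat\partial\psi(u')$ with $\|x^*\|<a$.

The function $\psi$ is a smooth function of the finitely many Lipschitz functions $\varphi_j$, $j\in F$. The partial derivatives $\lambda_j$ of this outer function at $(\varphi_j(u'))_{j\in F}$ are positive and sum to one. The difference $\psi-\sum\lambda_j\varphi_j$ has Fréchet derivative zero at $u'$. Hence $x^*\in\hat\partial(\sum\lambda_j\varphi_j)(u')$, contrary to (7.1).

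Now apply Corollary 4.2 with $l\varepsilon\le a_1-b$. We obtain $x$, $t>0$, and $z\in B_t(x)\subset U$ such that $z$ is within $\varepsilon t$ of every set $R_{\{j\}}(x,t)$. Therefore

$$\varphi_j(z)\le\varphi_j(x)-a_1t+l\varepsilon t\le\varphi_j(x)-bt\quad\text{for all }j\in J.$$

In particular $z\ne x$, and the assertion follows because $\|z-x\|\le t$. $\square$

**7.2. Corollary.** *A Banach space $X$ is reflexive if and only if it has the following property. For every equi-Lipschitzian sequence $(\varphi_k)$ converging pointwise to zero on an open ball $U\subset X$, and every $\varepsilon>0$, there are*

$$\varphi\in\operatorname{co}\{\varphi_k\mid k\ge1\},\qquad x\in U,\qquad x^*\in\hat\partial\varphi(x)\quad\text{with }\|x^*\|<\varepsilon.$$

*Proof.* Let $X$ be reflexive and suppose that the property fails. Theorem 7.1 gives distinct $x,z\in U$ with $\varphi_k(z)-\varphi_k(x)\le-\varepsilon\|z-x\|/2$ for all $k$. This contradicts pointwise convergence to zero.

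If $X$ is not Asplund, take an equivalent norm $|\cdot|$ that is nowhere Fréchet differentiable, and put $\varphi_k:=-|\cdot|/k$. A continuous concave function is Fréchet differentiable wherever it has a Fréchet subgradient. So no convex combination of the $\varphi_k$ has a Fréchet subgradient anywhere.

If $X$ is Asplund but not reflexive, then $B_{X^*}$ is weak-star sequentially compact but, by the Eberlein–Šmulian theorem, not weakly sequentially compact. Hence $X^*$ contains a bounded weak-star null sequence $(x_k^*)$ that is not weakly null. After passing to a subsequence, we have $\langle x_k^*,x^{**}\rangle\ge\varepsilon$ for all $k$, with some $x^{**}\in B_{X^{**}}$ and $\varepsilon>0$. The linear functions $\varphi_k:=x_k^*$ then violate the property. $\square$

**7.3. Remark.** For linear functions on a reflexive space, Corollary 7.2 is Mazur's lemma. For nonlinear functions, applying that lemma to subgradients of the individual $\varphi_k$ would mix subgradients taken at different points. Corollary 7.2 instead gives a subgradient of a single convex combination, at a single point, that is small in norm.
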